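# Polynomial Matrix–Vector Lower Bounds for Two-Sided Diagonal Scaling in Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The speed of a simultaneous projection method depends on two diagonal matrices: the weights of the rows, and the metric in which the projections are taken. For an overdetermined system with bounded optimal condition number, either matrix alone can be nearly optimized at the cost of polylogarithmically many products with $A$ and $A^T$. Optimizing both together was left open by Jambulapati, Li, Musco, Shiragur, Sidford and Tian. We prove that no comparable bound holds for randomized algorithms that see $A$ only through such products. There are rectangular matrices, with $N$ rows and columns in total, that polynomially bounded factors scale to condition number at most 6, while reaching any prescribed constant condition number takes $N^{\Omega(1)}$ products. For linear inequalities the obstruction extends to solving the system. We construct systems that a suitably scaled projected aggregation method solves to distance $1/N$ in $O(\log N)$ sweeps, while every matrix–vector algorithm that is not given the scaling needs $N^{\Omega(1)}$ products.

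**Key words.** Projected Aggregation Methods, Diagonal Scaling, Hoffman Constant, Matrix–Vector Complexity.

## 1 Introduction

Simultaneous projection methods treat large systems

$$Ax=b \qquad\text{or}\qquad Ax\ge b,\qquad A\in\mathbb R^{m\times n}, \tag{1.1}$$

by repeated sweeps, each consisting of a product with $A$ and a product with $A^T$. Scolnik, Echebest, Guardarucci and Vacchino [15] extended their accelerated Projected Aggregation Methods (PAM) to inconsistent equations. They observe that efficiency hinges on how the rows are combined, and they give two versions of their algorithm, ALACCIM and ALACCAV, which differ only in the row weights. The second takes its weights from component averaging [3]. Their later work [7, 16] also uses oblique projections. Diagonal scalings of rows and columns play the same role in first-order methods for linear programming [1, 12].

Such a method has row weights $W$ and a diagonal metric $D$, and its rate is controlled by the condition number of $W^{1/2}AD^{-1/2}$. The published choices of $W$ and $D$ are recipes. We ask whether a method can find a nearly best pair by itself, in a number of sweeps comparable to the number it would need if the pair were given.

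For one side at a time, much is known. Jambulapati, Li, Musco, Shiragur, Sidford and Tian [10, Theorems 1 and 2] compute a row scaling, or a column scaling, whose condition number is within a constant factor of the one-sided optimum $\kappa$. Their running time is that of $\kappa^3$ products, times polylogarithmic factors, where $\kappa$ is a ratio of singular values. They pose the extension to simultaneous row and column scaling as an open problem [10, footnote 3]. The two-sided problem can be solved by semidefinite programming when the entries are available [13]. Matrix-free equilibration [6] uses only products, but it optimizes a different objective.

In this paper we answer the question in the negative for algorithms that access $A$ only through products. They may be randomized and adaptive, and may do unlimited exact computation between products. Let $N=m+n$, and let $\kappa^*$ be the optimal two-sided condition number.

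- For rectangular matrices with $\kappa^*\le6$, finding a scaling with any prescribed constant condition number takes $N^{\Omega(1)}$ products in the worst case. Moreover, no algorithm always reaches condition number $\mathrm{poly}(\kappa^*)N^{o(1)}$ with $\mathrm{poly}(\kappa^*)N^{o(1)}$ products (Theorem 1 and Corollary 1).
- There are consistent systems of inequalities that a scaled PAM solves to distance $1/N$ in $O(\log N)$ sweeps, but for which every algorithm without that scaling needs $N^{\Omega(1)}$ products, whether or not it tries to compute a scaling (Theorem 2).

In both cases the good scaling factors are polynomially bounded in $N$. The difficulty is therefore not caused by very large or very small numbers.

The closest lower bounds are those of Braverman, Hazan, Simchowitz and Woodworth [2] and of Dereziński, Epperly and Meyer [5]. They are expressed in the condition number of the given matrix, and do not address instances that a diagonal scaling makes easy. Our proof borrows three ideas. Hidden directions that must be found in sequence go back to Nemirovski [11]. Spiked Gaussian matrices, and the reduction of adaptive products to independent Gaussian observations, are used by Simchowitz, El Alaoui and Recht [17]. Certifying a long path by recursive subdivision is due to Savitch [14], and its use here was suggested by the refereed games of Feige and Kilian [8].

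Section 2 recalls the scaled method and fixes the model of computation. Section 3 constructs the hard instances and establishes their properties. Section 4 derives the two lower bounds and ends with conclusions.

## 2 The scaled simultaneous algorithm

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $v_+$ for the positive part of a vector. A *scaling* is a pair $(W,D)$ of positive diagonal matrices of orders $m$ and $n$. We put $\tilde A=W^{1/2}AD^{-1/2}$.

For equations with $\operatorname{rank}(A)=n$, let

$$\kappa(W,D)=\frac{\sigma_{\max}(\tilde A)}{\sigma_{\min}(\tilde A)},\qquad \kappa^*=\inf_{W,D}\kappa(W,D). \tag{2.2}$$

Conjugate gradients preconditioned by $D$ solve the possibly inconsistent problem $\min\|b-Ax\|_W^2$ to relative accuracy $\epsilon$ in $O(\kappa(W,D)\log(1/\epsilon))$ sweeps.

For inequalities, the Hoffman constant [9] is the least number $H(A)$ such that

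$$\operatorname{dist}(x,\{z:Az\ge b\})\le H(A)\,\|(b-Ax)_+\|$$

for every $x$ and every $b$ giving a consistent system. We put $\kappa_H(W,D)=\|\tilde A\|\,H(\tilde A)$. The basic scaled PAM is the following.

**Algorithm 1** *(Scaled PAM for $Ax\ge b$)*

- **Initialization:** Take $x^0$ and a scaling $(W,D)$.
- **Iterative Step:** Compute $v^k=(b-Ax^k)_+$, and stop if it is zero. Otherwise set

$$d^k=D^{-1}A^TWv^k,\qquad x^{k+1}=x^k+\frac{(v^k)^TWv^k}{(d^k)^TDd^k}\,d^k .$$

### 2.1 Properties and model of computation

We recall the standard rate estimate.

**Lemma 1** *For a consistent system, each step of Algorithm 1 multiplies the squared $D$-distance to the solution set by at most $1-\kappa_H(W,D)^{-2}$.*

*Proof.* After a change of variables, $W$ and $D$ are identities. The step projects $x^k$ onto the halfspace $\{x:(v^k)^T(Ax-b)\ge0\}$, which contains all solutions. The squared distance to the solution set therefore falls by at least

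$$\|v^k\|^4/\|A^Tv^k\|^2\ge\|v^k\|^2/\|A\|^2 .$$

The definition of $H(A)$ gives the claim. □

**Definition 1** *An algorithm with $Q$ products makes at most $Q$ adaptive queries $x\mapsto Ax$ or $y\mapsto A^Ty$, and receives exact answers. It may use randomness and arbitrary measurable computation. It knows the dimensions, the sparsity pattern, the right-hand side and the distribution from which $A$ is drawn.*

## 3 Systems with hidden paths

We hide many random paths of length $L$ in a layered graph. An edge that leaves or joins a hidden path carries a faint rank-one signal. Weights concentrated on the hidden paths give a well conditioned system, and any good weights must identify the endpoints of these paths. However, a signal can be detected only when the preceding part of the paths is almost known.

Fix integers $q\ge2$ and $T$, and a real number $K\ge3q$. Put

$$L=q^T,\quad s=\lceil8T\log_2K\rceil,\quad\theta=2^s,\quad r=\theta^4,\quad\ell=8s,\quad\alpha=\frac1{4q},\quad\gamma=\frac{\alpha}{11s\sqrt{rL}}. \tag{3.3}$$

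Then $K^{8T}\le\theta\le2K^{8T}$, $L\le\theta^{1/8}$ and $T\le s$. Throughout, $T$ exceeds a sufficiently large absolute constant. The symbol $o(1)$ denotes a quantity tending to zero as $T\to\infty$, uniformly in $q$ and $K$.

### 3.1 The random block

A *state* is a word of $\ell$ bits. An *edge* is a word of $\ell+1$ bits, and it leads from the state formed by its first $\ell$ bits to the state formed by its last $\ell$ bits.

For $h=1,\dots,r$, draw independent uniform bits $\omega^h_1,\dots,\omega^h_L$, and set $\omega_t^h=0$ for $t\le0$. The *hidden path* $h$ visits the states

$$\pi^h_t=(\omega^h_{t-\ell+1},\dots,\omega^h_t),\qquad t=0,\dots,L.$$

For path $h$ at time $t$, the state $\pi_t^h$ is *true* and all other states are *false*. At step $t$, which goes from time $t-1$ to time $t$, the *true edge* is $(\omega^h_{t-\ell},\dots,\omega^h_t)$. Exactly two edges have one true end and one false end. They are obtained by flipping the first or the last bit of the true edge, and we call them *marked*.

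Define a matrix with $r$ columns and one row for each triple (path, step, edge):

$$B=G+\theta\sum_{t=1}^L u_t\phi_t^T. \tag{3.4}$$

Here $u_t$ is the indicator vector of the marked rows of step $t$. The matrix $G$ has independent $N(0,1)$ entries, and $\phi_t\sim N(0,I_r/r)$. The bits, $G$ and the vectors $\phi_t$ are independent. Put

$$\psi_t=(\phi_t)_+,\qquad \bar e=r^{-1/2}(1,\dots,1)^T\in\mathbb R^r.$$

**Lemma 2** *With probability $1-o(1)$, the following event $\mathcal E$ occurs.*

*(i) For all $t$, $\ 1/4\le\|\psi_t\|^2\le1$ and $\bar e^T\psi_t\ge1/4$.*

*(ii) All entries of $G$, $\sqrt r\,\phi_t$ and $G\psi_t$, and all numbers $\sqrt r\,\phi_{t'}^T\psi_t$ with $t'\neq t$, have absolute value at most $s$.*

*(iii) The $rL\times r$ submatrix of $G$ formed by the true edges has norm at most $3\sqrt{rL}$.*

*Proof.* The quantities in (i) have means $1/2$ and $1/\sqrt{2\pi}$, and variances $O(1/r)$. By Chebyshev's inequality, (i) fails with probability $O(L/r)$.

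There are at most $\theta^{20}$ numbers in (ii). Each is a centered Gaussian of variance at most one; for those involving $\psi_t$, this holds conditionally on $\phi_t$ when $\|\psi_t\|\le1$. A union bound gives $2\theta^{20}e^{-s^2/2}=o(1)$.

A standard Gaussian $a\times a'$ matrix has norm at most $\sqrt a+\sqrt{a'}+z$ with probability at least $1-e^{-z^2/2}$ [4, Theorem II.13]. Taking $z=\sqrt r$ gives (iii). □

### 3.2 The matrices $C$ and $P$

The interval $[0,L]$ has *level* $T$. Each interval $I$ of level $k\ge1$ is divided into $q$ equal consecutive intervals $I_1,\dots,I_q$ of level $k-1$. The intervals of level 0 are the steps $[t-1,t]$.

We define two matrices $C$ and $P$ of the same size. Their columns are indexed by *nodes* of three kinds.

- A *meter* is an index $h\in\{1,\dots,r\}$. Vectors in $\mathbb R^r$ are regarded as vectors supported on the meters.
- A *segment* is a tuple $\nu=(h,I,\sigma,\sigma')$, where $\sigma$ and $\sigma'$ are states attached to the left and right ends of $I$. Its level is that of $I$. It is *true* if both states are true for path $h$, and *mixed* if exactly one is.
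- A *junction* is a tuple $(\nu,j,\tau)$, where $\nu$ is a segment of positive level, $1\le j\le q-1$, and $\tau$ is a state attached to the common end of $I_j$ and $I_{j+1}$.

Let $e_\nu$ be the coordinate vector of a node. For a segment $\nu=(h,I,\sigma,\sigma')$ of positive level, we use the conventions $e_{(\nu,0,\sigma)}=e_\nu$ and $e_{(\nu,q,\sigma')}=0$.

**Definition 2** *The rows $c_i^T$ of $C$ and $p_i^T$ of $P$ are of four kinds.*

1. ***Link rows.*** *For each segment $\nu=(h,I,\sigma,\sigma')$ of positive level, each $j=1,\dots,q$, and all states $\tau,\tau'$, with $\tau=\sigma$ if $j=1$ and $\tau'=\sigma'$ if $j=q$:*
$$c=e_{(\nu,j-1,\tau)}-e_{(\nu,j,\tau')},\qquad p=\alpha\,e_{(h,I_j,\tau,\tau')}.$$
2. ***Data rows.*** *For each row $B_i^T$ of $B$, belonging to path $h$, step $t$ and an edge from $\sigma$ to $\sigma'$:*
$$c=e_{(h,[t-1,t],\sigma,\sigma')},\qquad p=\gamma(B_i+8s\bar e).$$
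3. ***Closing rows.*** *For each meter $h$ and state $\sigma$:*
$$c=e_h,\qquad p=\alpha\,e_{(h,[0,L],0^\ell,\sigma)}.$$
4. ***Escape rows.*** *For each segment or junction $\nu$:*
$$c=e_\nu,\qquad p=\gamma\theta\bar e.$$

We say that a link or closing row *calls* the segment appearing in its vector $p$. The closing row $(h,\sigma)$ is *true* if $\sigma=\pi^h_L$, and *false* otherwise. We use the following sets of rows:

- $\mathcal O$ is the set of closing rows;
- $\mathcal X_t$ consists of the marked data rows of step $t$ and all escape rows;
- $\mathcal X=\bigcup_t\mathcal X_t$.

Only $B$ is random. Thus a product with $P$ or $P^T$ requires one product with $B$ or $B^T$, and $C$ is known.

Both matrices have $O(rL^22^{4\ell})$ rows and columns. The two systems of Section 4 are assembled from a bounded number of blocks of these dimensions. For either system, the total $N=m+n$ is at least each dimension of $C$, and

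$$2^{2\ell}\le N\le\theta^{37}\le K^{300T}. \tag{3.5}$$

On $\mathcal E$, all entries of $C$ and $P$ have absolute value at most one. Moreover, for every $t$,

$$p_i^T\psi_t\ge0\ \text{ for all } i,\qquad p_i^T\psi_t\ge\frac{\gamma\theta}4\ \text{ for } i\in\mathcal X_t. \tag{3.6}$$

To check this for a data row, note that $G$ and any signal belonging to another step contribute at least $-2s$ to $B_i^T\psi_t$. The offset $8s\bar e$ contributes at least $2s$. A marked row of step $t$ has the further term $\theta\|\psi_t\|^2\ge\theta/4$. For escape rows use Lemma 2(i). For link and closing rows the product is zero.

### 3.3 Existence of good weights

For a set $J$ of rows, a subscript $J$ denotes the corresponding submatrix.

**Lemma 3** *On $\mathcal E$ there are diagonal matrices $R$ and $S$, with diagonal entries in $[N^{-4},1]$ and $[1,N^2]$ respectively, and a set $J$ of rows, such that $\tilde C=RCS$ and $\tilde P=RPS$ satisfy:*

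*(i) $\tilde C_J$ is square and invertible, its inverse is entrywise nonnegative, and $\|\tilde C_J^{-1}\|\le q$;*

*(ii) $\|\tilde C\|\le2.1$ and $\|\tilde P\|\le1/(2q)$.*

*Proof.* Call a node *active* if it is a meter, a true segment, or a junction of a true segment whose state is true. Let $J_1$ consist of:

- the true closing rows;
- the data rows of the true edges;
- for each true segment of positive level, its $q$ link rows that call true segments.

Let $J_2$ consist of the escape rows of the inactive nodes, and let $J=J_1\cup J_2$. Put $\delta=N^{-2}$. The diagonal of $S$ is $1$ on active nodes and $1/\delta$ elsewhere. The diagonal of $R$ is $1$ on $J_1$, $\delta$ on $J_2$, and $\delta^2$ elsewhere.

Rows in $J_1$ involve only active nodes. Up to ordering, $\tilde C_J$ is therefore block diagonal. Each true segment of positive level gives a $q\times q$ block with $1$ on the diagonal and $-1$ on the superdiagonal. All other blocks equal $(1)$. A bidiagonal block has norm at most 2, and its inverse is the upper triangular matrix of ones, whose norm is at most $q$. This proves (i).

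Each true segment is called by exactly one row of $J_1$, so the link and closing rows of $\tilde P_{J_1}$ form a matrix of norm $\alpha$. The data rows in $J_1$ are unmarked. By Lemma 2(iii), they form a matrix of norm at most $\gamma(3+8s)\sqrt{rL}\le\alpha$. These two parts occupy disjoint rows and columns, so $\|\tilde P_{J_1}\|\le\alpha$.

All other entries of $\tilde P$, and all entries of $\tilde C$ outside $J$, have absolute value at most $\delta$. They contribute at most $\delta N=1/N$ to either norm. Since $1/N\le\min\{\alpha,0.1\}$, (ii) follows. □

### 3.4 Propagation of false endpoints

For a mixed segment $\nu$, let $U_\nu$ consist of $\nu$ and those of its junctions whose state has the same status, true or false, as the left state of $\nu$. Let $\mathbf 1_\nu$ be the indicator vector of $U_\nu$. Define

$$\mathrm{Cut}(\nu)=\{i:c_i^T\mathbf 1_\nu\neq0\},$$

and let $\mathrm{Call}(\nu)$ be the set of rows calling $\nu$. Note that $|c_i^T\mathbf 1_\nu|\le1$ for every row. For a vector $w$ indexed by the rows, $w(\mathcal A)$ denotes $\sum_{i\in\mathcal A}w_i$.

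**Lemma 4** *Let $w\ge0$ and $0<\lambda\le1$. Suppose that*

$$\lambda\,w(\mathrm{Call}(\nu))\le w(\mathrm{Cut}(\nu))\quad\text{for every mixed segment }\nu. \tag{3.7}$$

*Then the false closing rows have total weight at most $(T+1)\lambda^{-(T+1)}w(\mathcal X)$.*

*Proof.* Let $y_k$ be the total weight of the rows calling mixed segments of level $k$. The state $0^\ell$ is true at time 0, so $y_T$ is the weight of the false closing rows.

Suppose $\nu$ is mixed and has positive level. Its two ends have opposite statuses. Hence a link row of $\nu$ belongs to $\mathrm{Cut}(\nu)$ exactly when its states $\tau,\tau'$ have opposite statuses, that is, when it calls a mixed segment. All other rows in $\mathrm{Cut}(\nu)$ are escape rows.

If $\nu$ is mixed and has level 0, then $\mathrm{Cut}(\nu)$ consists of its escape row and at most one data row, which is marked.

The sets $\mathrm{Cut}(\nu)$ are pairwise disjoint. Summing (3.7) over each level gives

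$$\lambda y_0\le w(\mathcal X),\qquad \lambda y_k\le y_{k-1}+w(\mathcal X)\quad(1\le k\le T).$$

Therefore $y_T\le\sum_{j=1}^{T+1}\lambda^{-j}w(\mathcal X)$. □

### 3.5 Information obtained from products

**Lemma 5** *Suppose $(Q+1)\ell\le L$. If an algorithm makes $Q$ products with $B$ or $B^T$ and then outputs a pair $(h,\sigma)$, the probability that $\sigma=\pi_L^h$ is $o(1)$, uniformly over algorithms.*

*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. By linearity, and because $Q<r$, we may assume that its right queries $x$ are orthonormal, and likewise its left queries $y$. Write $\Theta=\theta\sum_tu_t\phi_t^T$.

*Step 1: a stronger oracle.* Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the spans of the previous right and left queries. Given $\Theta$ and the previous answers, $(I-\Pi')G(I-\Pi)$ is still a standard Gaussian matrix on the complementary subspaces. This follows by induction, since orthogonal components of a standard Gaussian matrix are independent.

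For a new right query $x$, the component $\Pi'Bx$ is already known. The remaining component has the conditional law of $(I-\Pi')(\Theta x+g)$, where $g$ is a fresh standard Gaussian vector. The same holds for left queries. Consequently, the algorithm can be simulated with the following oracle.

- A right query $x$ returns $z=\Theta x+g$ and all the numbers $a_t=\phi_t^Tx$.
- A left query $y$ returns $\Theta^Ty+g$.
- After the $k$-th query, the oracle also discloses $\phi_t$ and all bits $\omega_t^h$ for $t\le k\ell$.

The noise $g$ is fresh in each answer. We call this the *full experiment*.

The *truncated experiment* is identical, except that a left query in round $k$ returns

$$\theta\sum_{t\le k\ell}(u_t^Ty)\phi_t+g. \tag{3.8}$$

The mean of (3.8) depends only on data disclosed by the end of round $k$.

*Step 2: the conditional law of the paths in the truncated experiment.* Let $\mathcal F_k$ be generated by everything shown in the first $k$ rounds, together with all the vectors $\phi_t$. Superscripts will indicate rounds. Let $\mathcal G_k\in\mathcal F_k$ be the event that $\|\phi_t\|\le2$ for all $t$, and that

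$$|a^j_t|\le s/\sqrt r,\qquad|z_i^j|\le2s \tag{3.9}$$

for every right query in a round $j\le k$, every $t>k\ell$, and every row $i$ of step $t$.

For such $t$, the information shown up to round $k$ depends on $\phi_t$ only through the numbers $a_t^j$. Since the right queries are orthonormal, each $a_t^j$ has law $N(0,1/r)$. Also $|z_i^j|\le\theta|a_t^j|+|g_i^j|$. A union bound gives

$$\Pr(\mathcal G_k^c)\le\epsilon_0:=\theta^{20}e^{-s^2/2}+Le^{-r/2},\qquad L\epsilon_0=o(1).$$

We apply Bayes' formula to the undisclosed bits. The answers (3.8) do not depend on them. Neither do the coordinates of right answers belonging to steps $t\le k\ell$. Thus their conditional density given $\mathcal F_k$, relative to the uniform law, is proportional to

$$\prod_{h=1}^r\exp\Big(\sum_{i\in\mathcal M_h}\Lambda_i\Big),\qquad \Lambda_i=\sum_j\Big(\theta a^j_{t(i)}z_i^j-\tfrac12\theta^2(a^j_{t(i)})^2\Big).$$

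Here $\mathcal M_h$ is the set of rows marked by path $h$ in steps after $k\ell$, $t(i)$ is the step of row $i$, and $j$ runs over the right queries so far.

The $h$-th factor depends only on the bits of path $h$, so the paths are conditionally independent. On $\mathcal G_k$ we have $|\Lambda_i|\le3Qs^2/\theta$. Since $|\mathcal M_h|\le2L$, each exponent has absolute value at most $6L^2s^2/\theta\le1/3$. Because $e^{2/3}<2$, we obtain the following bound.

> (∗) On $\mathcal G_k$, any event concerning the undisclosed bits of a single path has conditional probability at most twice its probability under the uniform law.

*Step 3: comparison of the experiments.* Consider a left query $y$ in round $k+1$. It is $\mathcal F_k$-measurable. The means of the full and truncated answers differ by

$$\zeta=\theta\sum_{t>(k+1)\ell}(u_t^Ty)\phi_t .$$

For these $t$, all the bits with indices $t-\ell,\dots,t$ are undisclosed after round $k$. Under the uniform law, a given row of step $t$ is marked with probability $2^{-\ell}$. By (∗), its conditional probability of being marked is at most $2^{1-\ell}$ on $\mathcal G_k$.

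The unit vector $y$ has $2^{\ell+1}rL$ coordinates. Hence, on $\mathcal G_k$ in the truncated experiment,

$$\mathbb E\big[\|\zeta\|\mid\mathcal F_k\big]\le2\theta\cdot2^{1-\ell}\|y\|_1\le4\theta\,2^{-\ell}\sqrt{2^{\ell+1}rL}\le\frac{6\sqrt L}{\theta}.$$

Run both experiments with the same bits and the same vectors $\phi_t$. Couple their answers optimally for as long as the histories agree. The total variation distance between two Gaussians with identity covariance is at most the distance between their means. So the probability that the first disagreement occurs in round $k+1$ is at most $\mathbb E\min\{1,\|\zeta\|\}$, computed in the truncated experiment. The probability of any disagreement is therefore at most

$$Q\big(\epsilon_0+6\sqrt L/\theta\big)=o(1).$$

Finally, $(Q+1)\ell\le L$ implies that none of the $\ell$ bits of $\pi_L^h$ is disclosed after round $Q$. By (∗), the output is correct in the truncated experiment with probability at most $2^{1-\ell}+\epsilon_0=o(1)$. □

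By (3.5), the hypothesis of Lemma 5 holds whenever

$$1\le Q\le q^T/\log_2N. \tag{3.10}$$

## 4 Lower bounds for equations and inequalities

### 4.1 Scaling an overdetermined system

**Theorem 1** *There is an absolute constant $T_0$ with the following property. For all integers $q\ge2$ and $T\ge T_0$, and every $K\ge3q$, there is a random rectangular matrix $A$ of full column rank, with fixed dimensions and sparsity pattern and with $N=m+n\le K^{300T}$, such that:*

*(i) With probability at least $0.99$, some scaling with diagonal entries in $[N^{-8},1]$ has $\kappa(W,D)\le3q$.*

*(ii) Every algorithm with $Q$ products, where $1\le Q\le q^T/\log_2N$, returns a scaling with $\kappa(W,D)\le K$ with probability at most $0.01$. This remains true if zero row weights are allowed.*

*Proof.* Take

$$A=\begin{pmatrix}C&P\\0&I\end{pmatrix}V,\qquad V=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}. \tag{4.11}$$

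The escape and closing rows give $C$ full column rank, so $A$ has full column rank as well. A product with $A$ or $A^T$ requires one product with $B$ or $B^T$.

(i) Assume $\mathcal E$, and take $R,S$ from Lemma 3. Set $W=\operatorname{diag}(R^2,S^{-2})$ and $D=\operatorname{diag}(S^{-2},S^{-2})$. The matrix $D$ commutes with the orthogonal matrix $V$, so $\tilde A$ has the singular values of

$$\begin{pmatrix}\tilde C&\tilde P\\0&I\end{pmatrix}.$$

This matrix has norm at most $2.4$. Keeping only the rows $J$ in its upper block gives a square matrix with inverse

$$\begin{pmatrix}\tilde C_J^{-1}&-\tilde C_J^{-1}\tilde P_J\\0&I\end{pmatrix},$$

whose norm is at most $q+1/2$. Thus $\kappa(W,D)\le2.4(q+1/2)\le3q$.

(ii) Assume $\mathcal E$, and let $(W,D)$ be any scaling with $\kappa(W,D)\le K$. After multiplying $D$ by a scalar,

$$D\preceq A^TWA\preceq K^2D.$$

Write $D=\operatorname{diag}(D_1,D_2)$ and $\Delta=(D_1+D_2)/2$. Let $w$ be the part of the diagonal of $W$ belonging to the upper block of (4.11). The vectors $(x,x)/\sqrt2$ and $(x,-x)/\sqrt2$ both have squared $D$-norm $x^T\Delta x$. Testing the left inequality on the first and the right inequality on the second gives, for every $x$,

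$$\sum_iw_i(p_i^Tx)^2\le K^2x^T\Delta x\le K^2\sum_iw_i(c_i^Tx)^2. \tag{4.12}$$

First take $x=\mathbf 1_\nu$ for a mixed segment $\nu$. The junction columns of $P$ are zero, so (4.12) yields (3.7) with $\lambda=\alpha^2/K^2$. Note that $\lambda^{-1}=16q^2K^2\le K^5$.

Next take $x=e_h$ in the second inequality of (4.12), and sum over the meters. This gives $0<\sum_h\Delta_{hh}\le w(\mathcal O)$.

Finally take $x=\psi_t$ in the first inequality. By (3.6) and Lemma 2(ii),

$$\Big(\frac{\gamma\theta}4\Big)^2w(\mathcal X_t)\le K^2\frac{s^2}r\,w(\mathcal O).$$

Summing over $t$ and substituting the value of $\gamma$, we get

$$w(\mathcal X)\le\frac{1936\,L^2s^4}{\lambda\theta^2}\,w(\mathcal O).$$

By Lemma 4, the fraction of $w(\mathcal O)$ carried by false closing rows is at most

$$\frac{1936(T+1)s^4K^{7T+10}}{\theta^2}=o(1),$$

because $\theta\ge K^{8T}$.

Given the output of an algorithm, draw a closing row $(h,\sigma)$ with probability proportional to its weight, choosing arbitrarily if all these weights vanish. If $\mathcal E$ occurs and the algorithm has succeeded, this row is true with probability at least $1/2$. Lemmas 2 and 5, with (3.10), show that the algorithm succeeds with probability $o(1)$. Choose $T_0$ accordingly. □

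**Corollary 1** *Consider algorithms in the model of Definition 1 that must succeed with probability at least $1/2$ on each admissible matrix of full column rank.*

*(i) For each fixed $K\ge6$, finding a scaling with $\kappa(W,D)\le K$ under the promise $\kappa^*\le6$ requires more than*

$$N^{1/(300\log_2K)}/\log_2N$$

*products for infinitely many sizes $N$.*

*(ii) For every integer $\beta\ge1$ there is $\epsilon>0$ such that no algorithm achieves, for all $A$, condition number at most $\beta(\kappa^*)^\beta N^\epsilon$ with at most $\beta(\kappa^*)^\beta N^\epsilon$ products.*

*Proof.* For (i), take $q=2$ in Theorem 1 and let $T\to\infty$. The bound $N\le K^{300T}$ gives $2^T\ge N^{1/(300\log_2K)}$.

For (ii), take

$$T=\max\{T_0,\beta+3\},\qquad K=q^{\beta+2},\qquad\epsilon=\frac1{300T(\beta+2)},$$

and let $q$ be large. Then $N^\epsilon\le q$ and $\log_2N\le q$. With probability at least $0.99$,

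$$\beta(\kappa^*)^\beta N^\epsilon\le\beta(3q)^\beta q\le K\le q^T/\log_2N.$$

The supposed algorithm, stopped after $K$ products, would contradict Theorem 1(ii). □

**Remark 1** *The difficulty arises only when both matrices are unknown. Take $q=2$. If either member of the pair in Theorem 1(i) is supplied, the algorithms of [10] complete it to a scaling of bounded condition number at the cost of polylogarithmically many products.*

### 4.2 Solving a system of inequalities

**Theorem 2** *For infinitely many $N$ there is a random system $Ax\ge b$, with $m+n=N$ and with fixed dimensions, sparsity pattern and right-hand side, such that:*

*(i) With probability at least $0.99$, the system is consistent and some scaling with diagonal entries in $[1,N^8]$ has $\kappa_H(W,D)\le30$. With this scaling, Algorithm 1 started at $0$ comes within Euclidean distance $1/N$ of the solution set in $O(\log N)$ sweeps.*

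*(ii) Every algorithm with at most $N^{1/800}$ products returns a point within distance $1/N$ of the solution set with probability at most $0.01$.*

*Proof.* Take $q=2$ and $K=6$ in (3.3), with $T$ large. The unknown $x$ has one coordinate for each row of $C$. Let $b^0$ be the indicator vector of the meters, and consider

$$(C-P)^Tx\ge b^0,\qquad x\ge0. \tag{4.13}$$

Again, a product with the matrix of the system or its transpose requires one product with $B$ or $B^T$.

(i) Assume $\mathcal E$. Set $W=\operatorname{diag}(S^2,R^{-2})$ and $D=R^{-2}$. Then

$$\tilde A=\begin{pmatrix}(\tilde C-\tilde P)^T\\I\end{pmatrix},\qquad\|\tilde C-\tilde P\|\le2.4,\qquad\|\tilde A\|\le2.6.$$

We bound $H(\tilde A)$ by repairing an arbitrary point, for an arbitrary right-hand side. Let $v_1,v_2\ge0$ be the violations of the two groups of inequalities. Adding $v_2$ to the point satisfies the second group. The first group then has a violation $v\ge0$ with $\|v\|\le\|v_1\|+2.4\|v_2\|$.

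Define vectors indexed by $J$ by

$$z^0=\tilde C_J^{-T}v,\qquad z^{k+1}=\tilde C_J^{-T}(\tilde P_J^Tz^k)_+ .$$

By Lemma 3 they are nonnegative, $\|z^0\|\le2\|v\|$, and $\|z^{k+1}\|\le\|z^k\|/2$. Their sum $z$ satisfies $\|z\|\le4\|v\|$ and

$$\tilde C_J^Tz=v+\sum_k(\tilde P_J^Tz^k)_+\ge v+\tilde P_J^Tz .$$

Adding $z$, extended by zeros, therefore satisfies the first group and preserves the second. The total displacement is at most

$$4\|v_1\|+10.6\|v_2\|\le11.4\,\|(v_1,v_2)\| .$$

Thus the system is consistent, and $\kappa_H(W,D)\le2.6\cdot11.4<30$.

The $D$-distance from $0$ to the solution set of (4.13) is at most $11.4\sqrt r$. Since $D\succeq I$, Lemma 1 gives the bound of $O(\log N)$ sweeps.

(ii) Assume $\mathcal E$, and let $x$ be any solution of (4.13). For a mixed segment $\nu$, summing the inequalities indexed by $U_\nu$ gives

$$\alpha\,x(\mathrm{Call}(\nu))\le\sum_ix_i\,c_i^T\mathbf 1_\nu\le x(\mathrm{Cut}(\nu)).$$

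So (3.7) holds with $\lambda=\alpha=1/8$.

Next, combine the inequalities of the meters with the nonnegative coefficients $\psi_t$. By Lemma 2 and (3.6),

$$\frac s{\sqrt r}\,x(\mathcal O)\ \ge\ \psi_t^TC^Tx\ \ge\ \frac{\gamma\theta}4\,x(\mathcal X_t)+\frac{\sqrt r}4 .$$

Consequently,

$$x(\mathcal O)\ge\frac r{4s}\ge1,\qquad x(\mathcal X)\le\frac{44L^{3/2}s^2}{\alpha\theta}\,x(\mathcal O).$$

By Lemma 4, the fraction of $x(\mathcal O)$ carried by false closing rows is at most

$$\frac{44(T+1)s^2\,8^{T+2}\,2^{3T/2}}\theta=o(1),$$

because $\theta\ge6^{8T}$.

Suppose an algorithm returns $\hat x$ within distance $1/N$ of some solution $x$. Then $\|\hat x_+-x\|_1\le N^{-1/2}$. A closing row drawn with probability proportional to $\hat x_+$ is therefore true with probability at least $1/2$. By Lemmas 2 and 5, an algorithm satisfying (3.10) succeeds with probability $o(1)$.

Finally, $N\le6^{300T}$ implies $2^T\ge N^{1/776}$. Hence $N^{1/800}\le2^T/\log_2N$ for large $T$. □

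**Remark 2** *For a consistent system, the minimizers of any positively weighted proximity function are exactly the solutions. Theorem 2 therefore also applies to methods designed to compute least squares solutions of possibly inconsistent inequalities. It covers any acceleration scheme, amount of memory, or rule for varying weights and metric that can be implemented with products alone.*

### 4.3 Conclusions

With bounded optimal condition number, a nearly optimal one-sided scaling costs polylogarithmically many products, whereas a nearly optimal two-sided scaling can cost polynomially many. Since $n$ products reveal the whole matrix, the worst-case cost of a constant-factor two-sided scaling is $N^{\Theta(1)}$. For inequalities, the same gap separates the best-scaled projection method from every matrix–vector method that is not given its scaling.

The exponents proved here are small, and we have not tried to optimize them. The results do not cover algorithms that read individual entries, and Theorem 1 says nothing about square matrices. For equations we bound the cost of finding a scaling, not the cost of solving the system. Whether consistent equations can be solved at the best two-sided rate without finding a scaling is not settled here.
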